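# NEARLY TIGHT WORST-CASE BOUNDS ON THE OVERALL COST OF SEQUENTIAL MONTE CARLO MINIMIZATION IN FINITE METRIC SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential Monte Carlo minimization (SMCM) estimates a state sequence by evolving a population of trajectories that inherit their costs, with no probabilistic model of the data. We study how close the best trajectory can come to the optimum over an unlimited horizon. The overall cost is the sum of arbitrary non-negative marginal costs and of the length of the trajectory in an $n$-point metric space. For $1<M\le n$, we give an algorithm that evaluates each marginal cost at all states and keeps at most $M$ particles on average. Its expected excess cost is $O(\log^2 n/\log M)$ times the length of an optimal trajectory, plus a term independent of the horizon and the data. For $M\le n^{1-\delta}$, with $\delta>0$ fixed, this coefficient is optimal in the worst case up to a factor $O(\log\log\log n)$. It is optimal up to a constant when $M$ is bounded or is a fixed power of $n$. On the real line, with horizon $T$, every algorithm with at most $T^{1/11}$ particles on average misses the minimum by a factor $\Omega(\sqrt{\log T})$ for some Lipschitz marginal costs.

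## 1. INTRODUCTION

Suppose that a state moves in a metric space $(\mathcal X,d)$ and has to be estimated from observations $y_1,y_2,\dots$ of unknown statistics. Let the marginal cost $c_t(x)=c(x,y_t)\in[0,\infty)$ measure how poorly $x$ explains $y_t$. A natural estimate of the trajectory minimizes the sum of misfit and length,

$$C(x_{1:T})=F(x_{1:T})+L(x_{1:T}),\qquad F=\sum_{t=1}^T c_t(x_t),\qquad L=\sum_{t=2}^T d(x_{t-1},x_t). \tag{1}$$

SMCM methods [15, 16] minimize recursive costs of this kind by selecting and propagating particles. For arbitrary deterministic observations, Míguez [15] showed that the particles can approach the minimizers of the *marginal* costs. He also asked whether the *overall* cost can be brought arbitrarily close to its minimum. Godsill, Doucet and West [12] proposed dynamic programming over the particles, and Míguez, Crisan and Djurić [17] proved convergence of such searches for a fixed horizon as the population grows. This leaves open what a given population can achieve when the observations keep arriving.

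For a single particle, (1) is the metrical task system problem [4]. On $n$-point spaces, the best worst-case ratio to the optimum is $\Theta(\log^2 n)$. The upper bound is due to Bubeck, Cohen, Lee and Lee [6], with refinements in [7], and the lower bound to Bubeck, Coester and Rabani [5]. On-line algorithms with several candidate solutions have been studied for other problems [2, 13]. Teams of agents that pay their average cost are studied in [8]. In SMCM only the best trajectory counts, and trajectories can be copied and discarded. Since $\log_2M$ bits of advice per step identify the winner among $M$ particles, the results of Emek et al. [10] imply a ratio $\Omega(\log n/\log M)$. For $M=\sqrt n$, these bounds leave everything between a constant and $\log^2 n$ possible.

We show that the optimal worst-case ratio is $\Theta(\log n)$ whenever the mean population is $n^\alpha$, with $0<\alpha<1$ fixed. We also consider a stronger criterion, the excess cost per unit length of the trajectory used for comparison. Its optimal worst-case value is $\log^2n/\log M$, up to a factor $O(\log\log\log n)$, throughout $1<M\le n^{1-\delta}$. Finally, in $\mathbb R^{n_x}$ the question of [15] has a negative worst-case answer for (1) unless the population grows polynomially with the horizon.

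Section 2 defines the class of algorithms and presents a new member of it. Section 3 states the results, and Section 4 constructs the tracking problems behind the lower bounds. Section 5 concludes, and the longer proofs are in the appendices.

## 2. SEQUENTIAL MONTE CARLO MINIMIZATION

The functions $c_1,c_2,\dots$ are arbitrary but fixed in advance. After receiving $c_t$, an *SMCM algorithm* chooses a finite non-empty particle set $S_t\subset\mathcal X$, of size $M_t$, using $c_1,\dots,c_t$ and its own randomness. The particle costs are $C_1(x)=c_1(x)$ and

$$C_t(x)=c_t(x)+\min_{x'\in S_{t-1}}\{C_{t-1}(x')+d(x',x)\},\qquad x\in S_t. \tag{2}$$

Thus $\hat C_T=\min_{x\in S_T}C_T(x)$ is the least cost of a trajectory through $S_1,\dots,S_T$. No other choice of parents does better, so lower bounds on $\hat C_T$ cover all selection and propagation rules. The cost (1) takes the form used in [15] when each state is stored together with its predecessor.

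Now let $\mathcal X$ have at most $n$ points and diameter $D>0$, and let $1<M\le n$. By the theorem of Fakcharoenphol, Rao and Talwar [11], there is a random ultrametric $d'\ge d$ with $\mathbb E\,d'(x,x')\le A_0\ln n\cdot d(x,x')$ for all $x,x'$, where $A_0$ is an absolute constant. If $d$ is already an ultrametric, we take $d'=d$. We truncate $d'$ at $D$ and round it up to powers of two. It remains an ultrametric that dominates $d$, and it at most doubles.

The points of $\mathcal X$ are then the leaves of a rooted tree in which each internal node $p$ has at least two children and a label $\Delta_p\le 2D$. Leaves have label $0$, and $\Delta_v\le\Delta_p/2$ for every child $v$ of $p$. The distance $d'(x,x')$ is the label of the lowest common ancestor of $x$ and $x'$. Let $n_p$ be the number of leaves below $p$, and set

$$\varepsilon=\frac{\ln M}{8\ln n},\qquad \Lambda_p=\frac{\Delta_p}{\varepsilon}.$$

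The proposed algorithm is the following.

1. **Initialization.** For each internal node $p$ and child $v$, put $\theta_v=n_v/n_p$ and $w_0(v)=0$. Set $U_v=0$ for one child with the largest $\theta_v$. For every other child, draw $U_v\in[0,1]$ independently, with density proportional to $\theta_v^{2u}$.

2. **Recursive step.**

   (a) **Scoring.** Visit the internal nodes from the leaves upwards. With $v,v'$ ranging over the children of $p$, compute
   $$w_t(v)=\min\Big\{w_{t-1}(v)+c_t(v),\ \min_{v'}[w_{t-1}(v')+c_t(v')]+2\Lambda_p\Big\}. \tag{3}$$
   For $t\ge0$, write $u_t(v)=w_t(v)-\Lambda_pU_v$ and $m_t(p)=\min_v u_t(v)$. Assign to $p$ the cost
   $$c_t(p)=\mathbb E[m_t(p)-m_{t-1}(p)], \tag{4}$$
   where the expectation is over the $U_v$, with the tree fixed.

   (b) **Selection.** At each $p$, retain the children in
   $$\mathcal K_t(p)=\{v:\ u_t(v)<m_t(p)+\Delta_p\}.$$

   (c) **Propagation.** Let $S_t$ consist of the leaves reached from the root through retained children, and apply (2).

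Because of the expectation in (4), the quantities $w_t(v)$ and $c_t(p)$ do not depend on the values drawn. Given the tree, the selections at different nodes are therefore independent.

Several ingredients are known. Equation (3) is a work function [4], and passing expected costs up a tree goes back to [3]. Rates based on $\ln(1/\theta_v)$ appear in [7]. Perturbed leaders come from [14], and sets of near-leaders are used in [9, 18]. What we add is to keep all near-leaders as particles, so that their lag pays for every change of branch, and to control the resulting population over all scales.

## 3. BOUNDS ON THE OVERALL COST

### 3.1 Preliminary definitions and results

An algorithm has *population* $M$ if $\mathbb E M_t\le M$ for every $t$ and every cost sequence. It has *coefficient* $\rho\ge0$ if there is a constant $\beta$ such that

$$\mathbb E\hat C_T\le F(x_{1:T})+\rho L(x_{1:T})+\beta \tag{5}$$

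for all horizons, cost sequences and trajectories $x_{1:T}$. It has *ratio* $\rho$ if, for some $\beta$, we always have $\mathbb E\hat C_T\le\rho C_T^*+\beta$, where $C^*_T=\inf C(x_{1:T})$.

A coefficient $\rho\ge1$ is also a ratio. It is a stronger guarantee, because the excess cost does not grow with the misfit, however noisy the observations are.

**Proposition 1.** *Let $\mathcal X$ have at most $n$ points and diameter $D$, and let $1<M\le n$. For every cost sequence, the algorithm of Section 2 satisfies*

$$\mathbb E M_t\le M,\qquad \mathrm{Prob}\{M_t\ge kM\}\le 2e^{-k/2}\quad(k>0).$$

*Moreover, for an absolute constant $A$, every $T$ and every $x_{1:T}$,*

$$\mathbb E\hat C_T\le F(x_{1:T})+\frac{\ln n}{\ln M}\big(A\ln n\cdot L(x_{1:T})+96D\big).$$

*If $d$ is an ultrametric, $A\ln n$ can be replaced by $80$.*

The proof is in Appendix A. By the tail bound, the population stays below $2M\ln(2T/\delta)$ up to time $T$ with probability at least $1-\delta$.

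### 3.2 The trade-off

Let $\rho(n,M)$ be the supremum, over spaces with at most $n$ points, of the infimum of the coefficients attainable with population $M$. Define $\rho_{\rm rat}(n,M)$ in the same way for ratios, and put

$$K=\ln\ln\big(16\min\{M,\ \ln n/\ln M\}\big).$$

**Theorem 1.** *For each $\delta\in(0,1)$ there is $\kappa_\delta>0$ such that, for all sufficiently large $n$ and all $1<M\le n^{1-\delta}$,*

$$\frac{\kappa_\delta}{K}\,\frac{\ln^2n}{\ln M}\le\rho(n,M)\le A\,\frac{\ln^2n}{\ln M},\qquad \kappa_\delta\ln n\le\rho_{\rm rat}(n,M)\le A\,\frac{\ln^2n}{\ln M}.$$

We always have $1\le K=O(\ln\ln\ln n)$. If $M$ is bounded, so is $K$, and $\rho(n,M)=\Theta(\ln^2n/\ln M)$. If $M=n^\alpha$ with fixed $0<\alpha<1$, both $\rho$ and $\rho_{\rm rat}$ are $\Theta(\ln n)$.

An obstruction is already present in one dimension.

**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following properties.*

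*(a) Let $\mathcal X$ be a subset of a normed space that contains a segment of length one. For all sufficiently large $T$ and every algorithm with population $M\le T^{1/11}$, there are non-negative 2-Lipschitz marginal costs for which*

$$\mathbb E\hat C_T\ge\kappa\sqrt{\ln T}\,(1+C_T^*).$$

*(b) Let $\mathcal X=\{1,\dots,n\}\subset\mathbb R$, with $n$ sufficiently large, and let $1<M\le n^{1/11}$. Every coefficient attainable with population $M$ is at least $\kappa\ln^{3/2}n/(K\ln M)$.*

Both theorems are proved in Appendix D. We add three comments.

- Letting $M\downarrow1$ shows that a single particle has no finite coefficient in general, as is familiar from regret minimization. On a finite space, any mean population above one has a finite coefficient.
- On a fixed bounded subset of $\mathbb R^{n_x}$ with 2-Lipschitz costs, Proposition 1 can be applied to a $(1/T)$-net. With $M=T^{1/11}$ it gives $\mathbb E\hat C_T=O(\ln T)(1+C_T^*)$. Hence Theorem 2(a) is sharp up to the power of the logarithm.
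- The resource counted is the number of surviving trajectories, and our algorithm evaluates $c_t$ at every state. Evaluations at the particles alone cannot give a finite ratio if $M<|\mathcal X|$. Indeed, when $c_1$ is a huge constant, some state is unvisited with probability at least $1-M/|\mathcal X|$, and its cost can be changed to zero.

## 4. A HARD TRACKING EXAMPLE

We construct a target that makes choices at $h$ time scales simultaneously. Its choices require little movement, whereas correcting a wrong choice is expensive. The geometry is a variant of the diamond-like spaces of [5], where random fluctuations between parallel routes are also exploited. Our costs and analysis differ, since an SMCM algorithm can follow many routes and choose among them afterwards.

Fix integers $b\ge2$, $B\ge4$ and $h\ge1$, and put

$$P=3bhB^{h+1},\qquad a_j=B^{-j-1},\qquad \mathcal A=\{-(b-1),-(b-3),\dots,b-1\}.$$

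For $1\le j\le h$, a *block* of level $j$ is an interval $[iB^{-j},(i+1)B^{-j}]$ with $i\ge0$ and $i\bmod B\notin\{0,B-1\}$. On such a block, let $g_j(\tau)$ be the smaller of $a_j$ and the distance from $\tau$ to the ends of the block. Elsewhere, let $g_j=0$. The part of a block where $g_j=a_j$ is its *plateau*, and has length $(B-2)a_j$. Each $g_j$ is 1-Lipschitz with period one. A period is called a *round*, and contains $(B-2)B^{j-1}$ blocks of level $j$.

For $z\in\mathcal A^h$, we use one of two embeddings.

- **Sup-norm version:** $\iota_\tau(z)=(g_j(\tau)z_j)_{j\le h}\in(\mathbb R^h,\|\cdot\|_\infty)$. Here we set $\ell=b$.
- **Line version**, for $B\ge3b-2$: $\iota_\tau(z)=\sum_jg_j(\tau)z_j\in\mathbb R$. Here we set $\ell=b\sqrt h$.

Let $\mathcal Y$ be the set of all points $\iota_{i/P}(z)$. In the first version, $|\mathcal Y|\le Pb^h$. In the second, $\mathcal Y\subset P^{-1}\mathbb Z\cap[-\frac12,\frac12]$. *Cell* $i$ is the interval $[(i-1)/P,i/P]$, and $J_i$ is the set of levels that have a plateau containing it. Blocks and plateaus are unions of cells, and $J_1=\emptyset$.

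**Lemma 1.** *(a) If $\tau,\tau'$ lie in cell $i$, $j\in J_i$ and $z_j\ne z'_j$, then $d(\iota_\tau(z),\iota_{\tau'}(z'))\ge a_j$.*

*(b) Give the blocks independent uniform symbols from $\mathcal A$. Let $z^*_j(\tau)$ be the symbol of the level-$j$ block containing $\tau$, with an arbitrary value where $g_j(\tau)=0$. The target $x^*=\iota_\tau(z^*(\tau))$, sampled at the multiples of $1/P$, has expected length at most $\ell$ per round.*

*Proof.* Both claims are immediate in the sup norm, so consider the line.

Suppose that $k<k'$ and that $g_k(\tau)$ and $g_{k'}(\tau)$ are positive. Then $\tau$ is at distance at least $B^{-k'}$ from $B^{1-k'}\mathbb Z$, and $a_k\ge B^{-k'}$. Hence $g_k(\tau)\ge B^{-k'}\ge Bg_{k'}(\tau)$. If $k\le j$ is the least level with $g_k(\tau)>0$ and $z_k\ne z_k'$, it follows that

$$|\iota_\tau(z)-\iota_\tau(z')|\ge2g_k(\tau)\Big(1-\frac{b-1}{B-1}\Big)\ge\frac43a_j.$$

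Also, $|\iota_\tau(z')-\iota_{\tau'}(z')|\le bh/P=a_h/3$. This proves (a).

For (b), the displacement across a cell is a sum of $h$ independent centered terms, each bounded by $b/P$. Its mean absolute value is at most $b\sqrt h/P$. ∎

In the next two statements, $\mathcal X$ is any metric space that contains an isometric copy of $\mathcal Y$.

**Proposition 2.** *Consider an algorithm with population $M\le\frac12(b^{1-9/B}/2)^h$. For every $N\ge1$ and $T=NP$, there are random non-negative 2-Lipschitz costs and a random trajectory $x^*$ such that*

$$F(x^*)=0,\qquad\mathbb EL(x^*)\le N\ell,\qquad\mathbb E\hat C_T\ge\frac{3Nh}{16B^2}.$$

*In particular, every ratio or coefficient of the algorithm is at least $3h/(16B^2\ell)$.*

The proof is in Appendix B. Each symbol is revealed only at the end of its plateau, and the population is too small to cover the possibilities in the meantime.

**Proposition 3.** *Let $b=2$, $B=4$ and $M>1$. Put*

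$$\eta=\min\Big\{1,\frac{\ln M}{\min\{h,M-1\}}\Big\},\qquad K_1=1+\ln\log_2\frac2{\eta^2}.$$

*Every coefficient $\rho$ attainable with population $M$ satisfies*

$$\rho\,\ell\ge\frac{h^2}{5632\,K_1\ln M}-\frac h4.$$

The proof is in Appendix C. The costs are Gaussian noise of amplitude $s$. With hindsight, the target gains order $sh$ per round. A potential function shows that selection gains only order $s^2K_1\ln M+h$, and we then optimize $s$.

## 5. CONCLUSIONS

For costs of the form (1) on $n$-point metric spaces, and mean populations $1<M\le n^{1-\delta}$, the optimal worst-case coefficient is $\log^2n/\log M$ up to a triple logarithm. In continuous spaces, no population independent of the horizon guarantees a finite ratio, even for Lipschitz costs on an interval.

Some gaps remain. We do not know whether the factor $K$ is necessary. The order of the ratio, as opposed to the coefficient, is determined here only for polynomial populations. On the line, the bounds on the coefficient differ by a factor of order $K\sqrt{\log n}$. Our algorithm controls the mean and the tails of $M_t$, and we have not obtained the same guarantee under a deterministic cap. The lower bounds do apply to capped populations.

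## A. PROOF OF PROPOSITION 1

We condition on the tree until the last step. Let $S_t(p)$ be the set of leaves reached from $p$ through retained children.

**Part 1: selection at one node.** Fix $t$ and an internal node $p$. Number its children so that child 1 is the one with $U_1=0$. Then $\theta_v\le\min\{\theta_1,\frac12\}$ for $v\ge2$. We claim that, for $0<\sigma\le\frac12$,

$$\mathbb E\prod_{v\in\mathcal K_t(p)}\frac1{1-\sigma\theta_v^{8\varepsilon}}\le\frac1{1-\sigma}. \tag{6}$$

Put $\alpha_v=-w_t(v)/\Lambda_p$, which is deterministic, and $Z_v=\alpha_v+U_v$. Then $\mathcal K_t(p)=\{v:Z_v>\max_{v'}Z_{v'}-\varepsilon\}$. Let $s=\sigma\theta_1^{4\varepsilon}$ and $\zeta_1=1/(1-s)$. For $v\ge2$, define

$$r_v=\theta_v^{2\varepsilon},\qquad\zeta_v=\frac1{1-sr_v^2},\qquad\delta_v=\frac{\theta_v^2}{1-\theta_v^2},\qquad\gamma_v=\zeta_v\delta_v(1-r_v).$$

Each factor in (6) is at most $\zeta_v$. Using $\zeta_v\le2$, $\delta_v\le\frac43\theta_v^2$, $1-r_v\le2\varepsilon\ln(1/\theta_v)$ and $\theta\ln(1/\theta)\le1/e$, we get

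$$\gamma:=\sum_{v\ge2}\gamma_v\le2\varepsilon(1-\theta_1). \tag{7}$$

For $v\ge2$, let $f_v$ be the density of $Z_v$. For $x\le\alpha_v+1$, put

$$W_v(x)=\mathrm{Prob}\{Z_v\le x-\varepsilon\}+\zeta_v\,\mathrm{Prob}\{x-\varepsilon<Z_v\le x\},$$

and keep $W_v$ constant for larger $x$. There it still dominates the displayed expression, which is non-increasing beyond $\alpha_v+1$. For $x\le\alpha_v+1$ we have $f_v(x-\varepsilon)\le f_v(x)/r_v$. Since $\zeta_v-1=s\zeta_vr_v^2$, we obtain

$$W_v'\ge(1-sr_v)\zeta_vf_v\ \text{ a.e.},\qquad1\le W_v(\infty)=1+(\zeta_v-1)\delta_v(r_v^{-1}-1)\le1+s\gamma_v. \tag{8}$$

Define $W=\prod_{v\ge2}W_v$ and $\varphi_v=\zeta_vf_v\prod_{v'\ge2,\,v'\ne v}W_{v'}$.

The function $x\mapsto\ln(\mathrm{Prob}\{Z_v>x\}+\delta_v)$ is Lipschitz with constant $2\ln(1/\theta_v)$. Therefore

$$r_v\int_{\alpha_1}^{\alpha_1+\varepsilon}f_v\le(1-r_v)\Big(\int_{\alpha_1+\varepsilon}^\infty f_v+\delta_v\Big).$$

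The product in $\varphi_v$ is non-decreasing and at most $W(\infty)$. Multiplying the last inequality by $\zeta_v$ times the value of that product at $\alpha_1+\varepsilon$, and rearranging, gives

$$\int_{\alpha_1}^{\alpha_1+\varepsilon}\varphi_v\le(1-r_v)\int_{\alpha_1}^\infty\varphi_v+\gamma_vW(\infty). \tag{9}$$

We now split the expectation according to the child that attains $\max_vZ_v$ and the value of this maximum. By (9) and then (8),

$$\begin{aligned}\mathbb E\prod_{v\in\mathcal K_t(p)}\zeta_v&\le\zeta_1W(\alpha_1)+\sum_{v\ge2}\Big[\int_{\alpha_1}^\infty\varphi_v+(\zeta_1-1)\int_{\alpha_1}^{\alpha_1+\varepsilon}\varphi_v\Big]\\&\le\zeta_1\Big[W(\alpha_1)+\sum_{v\ge2}(1-sr_v)\int_{\alpha_1}^\infty\varphi_v+s\gamma W(\infty)\Big]\\&\le\zeta_1W(\infty)(1+s\gamma)\le\frac{e^{2s\gamma}}{1-s}.\end{aligned}$$

By (7), $s+2s\gamma\le s(1+4\varepsilon(1-\theta_1))\le s\theta_1^{-4\varepsilon}=\sigma$. Hence the last bound is at most $1/(1-s-2s\gamma)\le1/(1-\sigma)$, which proves (6).

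**Part 2: the population.** For $0<\lambda\le1/(2M)$, every node satisfies

$$\mathbb E(1-\lambda)^{-|S_t(p)|}\le(1-\lambda n_p^{8\varepsilon})^{-1}.$$

This is an equality at a leaf. At an internal node, $\mathcal K_t(p)$ and the sets $S_t(v)$ of the children are mutually independent. The claim follows by induction from (6) with $\sigma=\lambda n_p^{8\varepsilon}$, which is at most $\frac12$ because $n^{8\varepsilon}=M$.

At the root we obtain $\mathbb Ee^{\lambda M_t}\le1/(1-\lambda M)$. Letting $\lambda\downarrow0$ bounds the mean. Markov's inequality with $\lambda=1/(2M)$ bounds the tail.

**Part 3: the cost of the best particle.** For $I=\{t_1,\dots,t_2\}$, let $\Gamma_p(I)$ be the least cost, with length measured by $d'$, of a trajectory through the sets $S_t(p)$, $t\in I$. We show by induction that

$$\mathbb E\,\Gamma_p(I)\le\sum_{t\in I}c_t(p). \tag{10}$$

This is clear at a leaf, so let $p$ be internal. If $v\in\mathcal K_t(p)$, then

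$$w_t(v)<m_t(p)+\Delta_p+\Lambda_p\le\min_{v'}w_t(v')+2\Lambda_p.$$

Thus the first term attains the minimum in (3), and $u_t(v)=u_{t-1}(v)+c_t(v)$.

Choose children $v_t\in\mathcal K_t(p)$ backwards in time, starting from a minimizer of $u_{t_2}$. Put $v_{t-1}=v_t$ if $v_t\in\mathcal K_{t-1}(p)$, and otherwise let $v_{t-1}$ minimize $u_{t-1}$. In either case,

$$u_t(v_t)\ge u_{t-1}(v_{t-1})+c_t(v_t)+\Delta_p\mathbf 1\{v_t\ne v_{t-1}\}.$$

Also, $u_{t_1}(v_{t_1})\ge m_{t_1-1}(p)+c_{t_1}(v_{t_1})$. If the sequence changes $k$ times, summation gives

$$\sum_{t\in I}c_t(v_t)+k\Delta_p\le m_{t_2}(p)-m_{t_1-1}(p). \tag{11}$$

On each interval where $v_t$ is constant, use the best trajectory through the sets of that child. Joining the pieces costs $k\Delta_p$. The sequence $(v_t)$ is independent of the perturbations used inside the children. Conditionally on it, the induction hypothesis therefore bounds the expected cost by the left side of (11). Taking expectations and using (4) proves (10).

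**Part 4: comparison with any trajectory.** Let $x_I$ be a trajectory among the leaves below $p$, with $d'$-length $L'$. We show by induction that

$$\sum_{t\in I}c_t(p)\le F(x_I)+\frac{5L'+6\Delta_p}{\varepsilon}. \tag{12}$$

Again this is clear at a leaf. Otherwise, let $v_t$ be the child containing $x_t$, and suppose that it changes $k$ times. By (3), the values of $w_t$ at siblings differ by at most $2\Lambda_p$, and $w_t(v)\le w_{t-1}(v)+c_t(v)$. Moreover, $\min_vw_t(v)-\Lambda_p\le m_t(p)\le\min_vw_t(v)$. It follows that

$$m_{t_2}(p)-m_{t_1-1}(p)\le\sum_{t\in I}c_t(v_t)+(2k+3)\Lambda_p.$$

Take expectations and apply the induction hypothesis to the $k+1$ pieces. Their lengths sum to $L'-k\Delta_p$ and their labels are at most $\Delta_p/2$. The resulting bound is

$$F(x_I)+\frac{5(L'-k\Delta_p)+3(k+1)\Delta_p+(2k+3)\Delta_p}{\varepsilon},$$

which equals the right side of (12).

Finally, apply (10) and (12) at the root, use $d\le d'$, and average over the tree. The root label is at most $2D$, and $\mathbb EL'\le2A_0\ln n\cdot L$. For an ultrametric, $L'\le2L$. Substituting $\varepsilon$ completes the proof. ∎

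## B. PROOF OF PROPOSITION 2

**Part 1: a reduction.** Here and in Appendix C, we specify a time $\tau_t$ and define $c_t$ only on $\mathcal Y_t=\iota_{\tau_t}(\mathcal A^h)$. The algorithm receives the 2-Lipschitz function

$$\bar c_t(x)=\min_{x'\in\mathcal Y_t}\{c_t(x')+2d(x,x')\}.$$

It is at most $c_t$ on $\mathcal Y_t$, and it is non-negative if $c_t$ is. Move each particle to a minimizing point $x'$. By the triangle inequality, the cost of a moved trajectory under $c_t$ is at most its original cost under $\bar c_t$. We may therefore assume that $S_t\subset\mathcal Y_t$ and work with $c_t$.

Label each particle by some $z$ that represents it. The costs will involve only levels that are on a plateau, and these coordinates are determined by the point, by Lemma 1(a). The costs are drawn independently of the algorithm's own randomness, so the population bound and (5) can be averaged over them.

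**Part 2: hidden symbols.** Let $\tau_t=t/P$, and take the symbols and the target of Lemma 1(b). At the right end of the plateau of a level-$j$ block with symbol $\xi$, charge $a_j\mathbf 1\{z_j\ne\xi\}$. There are no other costs, so $F(x^*)=0$.

Consider any trajectory with labels $z(t)$. Say that it *misses* a block of level $j$ with symbol $\xi$ if $z_j(t)\ne\xi$ for some $t$ such that cell $t+1$ lies in the plateau. In that case it either pays the charge $a_j$ or changes $z_j$ across a cell of the plateau.

By Lemma 1(a), a step across cell $i$ that changes a non-empty set of levels $I\subset J_i$ has length at least $\max_{j\in I}a_j\ge\frac34\sum_{j\in I}a_j$. The cost of the trajectory is thus at least $\frac34$ of the sum of $a_j$ over its missed blocks. A plateau has fewer than $Ba_jP$ cells, and so

$$\hat C_T\ge\frac3{4BP}\sum_{t<T}\min_{z\in S_t}D_t(z),\qquad D_t(z)=\#\{j\in J_{t+1}:z_j\ne z_j^*(\tau_t)\}. \tag{13}$$

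Each level is on a plateau for a fraction $(1-2/B)^2\ge1-4/B$ of the cells. By Markov's inequality, at least half of the cells have $|J_{t+1}|\ge(1-8/B)h$. Fix such a cell. The symbols in $D_t$ have not affected $c_1,\dots,c_t$, so they are independent of $S_t$. For fixed $z$, a union bound over the set of agreeing levels gives

$$\mathrm{Prob}\{D_t(z)\le h/B\}\le2^hb^{-(1-9/B)h}\le\frac1{2M}.$$

Since $\mathbb EM_t\le M$, the minimum in (13) exceeds $h/B$ with probability at least $\frac12$. Consequently,

$$\mathbb E\hat C_T\ge\frac3{4BP}\cdot\frac{NP}2\cdot\frac h{2B}=\frac{3Nh}{16B^2}.$$

The claim on ratios and coefficients follows by letting $N\to\infty$. ∎

## C. PROOF OF PROPOSITION 3

Adding a constant to $c_t$ changes both sides of (5) equally, so we may use costs of either sign. We also use the reduction of Appendix B.

**Part 1: the costs.** Let each cell last $R$ steps, so that $N$ rounds take $T=NPR$ steps. Put $\tau_t=\lceil t/R\rceil/P$ and $J(t)=J_{\lceil t/R\rceil}$. For $s>0$ and independent standard normal variables $G_{t,j}$, define

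$$c_t(z)=\sigma\sum_{j\in J(t)}\sqrt{a_j}\,G_{t,j}z_j,\qquad\sigma=\frac s{\sqrt{PR}}.$$

A plateau of level $j$ lasts $2a_jPR$ steps. The total multiplier of $z_j$ over it is therefore centered normal with variance $2s^2a_j^2$. Give the block the symbol of opposite sign. These symbols are independent and uniform, and each contributes $-2sa_j/\sqrt\pi\le-sa_j$ to the expected misfit of the target. There are $1/(8a_j)$ blocks of level $j$ per round, so

$$\mathbb EF(x^*)\le-\frac{Nsh}8,\qquad\mathbb EL(x^*)\le N\ell. \tag{14}$$

**Part 2: a smoothed minimum.** Smoothing a minimum by a random perturbation is standard in on-line learning [1]. We need a perturbation with bounded support whose density is controlled by entropy.

Let $H$ be the binary entropy in nats, and put

$$\phi(q)=H(q)+2\eta\sqrt{q(1-q)},\qquad K_0=\int_0^{1/2}\frac{dq}{\phi(q)}.$$

Using $\phi(q)\ge\eta\sqrt{2q}$ below $\eta^2/2$, and $\phi(q)\ge q\ln(1/q)$ above it, gives $K_0\le K_1$. Let $Q:[-1,1]\to[0,1]$ be the inverse of $q\mapsto-1+K_0^{-1}\int_0^qdu/\phi(u)$, extended by $0$ and $1$. It is the $C^1$ distribution function of a symmetric variable $Y\in[-1,1]$, and

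$$Q'=K_0\,\phi(Q)\le K_1(H(Q)+\eta). \tag{15}$$

With $\omega_j=a_j/4$, define

$$\psi_j(u,v)=\mathbb E\min\{u-\omega_jY/2,\ v+\omega_jY/2\},$$

where infinite arguments are allowed. This function is symmetric, non-decreasing and commutes with adding a constant to both arguments. It lies between $\min\{u,v\}-\omega_j/2$ and $\min\{u,v\}$, and equals the latter when $|u-v|\ge\omega_j$.

For finite arguments, write $y=(v-u)/\omega_j$ and $q=Q(y)$. The gradient of $\psi_j$ is $(q,1-q)$ and its second differential is $-Q'(y)(du-dv)^2/\omega_j$. If $q>0$, then $v>u-\omega_j$, and hence

$$u\le\psi_j(u,v)+\omega_j. \tag{16}$$

Let $J$ be a set of levels, and let $V:\{\pm1\}^J\to\mathbb R\cup\{\infty\}$ have at least one finite value. Arrange $\{\pm1\}^J$ as the leaves of a binary tree that splits the coordinates in increasing order of level. Give the leaves the values $V$, and apply $\psi_j$ at the nodes that split level $j$. Denote the value at the root by $\Phi_J(V)$. For a function on $\{\pm1\}^h$, we first minimize over the coordinates outside $J$.

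The map $\Phi_J$ is non-decreasing, commutes with adding constants, and satisfies $\Phi_J(V)\le\min V$. Multiplying the weights $q$ and $1-q$ along the branches, with weight zero for infinite values, defines a probability measure $\mu$ on the leaves. It is the gradient of $\Phi_J$.

**Part 3: three properties of $\Phi_J$.**

*(i) Changing the levels.* For $V$ on $\{\pm1\}^h$,

$$|\Phi_J(V)-\Phi_{J'}(V)|\le\sum_{j\in J\triangle J'}a_j.$$

Indeed, let $j=\min(J\triangle J')$ and fix the common coordinates of smaller level. In both trees, the corresponding subtree has the same minimum, and its value is within $\sum_{i\ge j}\omega_i/2\le a_j$ below that minimum. The remaining operations are identical in the two trees and do not enlarge uniform differences.

*(ii) Copying particles.* Let $e(z,z')=a_j/2$, where $j$ is the least level of $J$ at which $z$ and $z'$ differ, and let $e=0$ if there is none. Put $V^\flat(z)=\min_{z'}\{V(z')+e(z,z')\}$. Then

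$$\Phi_J(V^\flat)=\Phi_J(V).$$

To prove this, replace the infinite values of $V$ by a sufficiently large constant, which changes neither side. Let $V_\lambda=V^\flat+\lambda(V-V^\flat)$ for $0\le\lambda\le1$, with associated measure $\mu_\lambda$. If $V(z)>V^\flat(z)$, there is $z'\ne z$ such that

$$V_\lambda(z)\ge V(z')+e(z,z')\ge V_\lambda(z')+a_j/2,$$

where $j$ is the first level at which they differ. Suppose that $\mu_\lambda(z)>0$. Applying (16) from $z$ up to the common ancestor, whose value is at most $V_\lambda(z')$, gives

$$V_\lambda(z)\le V_\lambda(z')+\sum_{i\ge j}\omega_i\le V_\lambda(z')+a_j/3.$$

This is a contradiction. Thus $\frac d{d\lambda}\Phi_J(V_\lambda)=\sum_z\mu_\lambda(z)(V-V^\flat)(z)=0$.

*(iii) Curvature.* Suppose that $V$ has $m$ finite values. For $\xi\in\mathbb R^J$, let $f(\xi)=\Phi_J(V+\sum_j\xi_jz_j)$. This is a $C^2$ function with bounded first and second derivatives. We claim that, at every $\xi$,

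$$-\sum_{j\in J}a_j\,\partial_j^2f\le22K_1\big(\ln m+\eta\min\{h,m-1\}\big). \tag{17}$$

Let $p$ range over the nodes with two finite children. Denote by $i(p)$ the level split at $p$, by $\mu(p)$ its mass, and by $q_p,Q'_p$ the values of $Q,Q'$ there. The derivative of any finite node value with respect to $\xi_j$ is an average of $z_j$ over the leaves below it. The derivatives at the two children of $p$ therefore differ by at most $2$, and they agree when $i(p)>j$. The chain rule gives

$$-\partial_j^2f\le\sum_{p:\,i(p)\le j}\frac{4\mu(p)Q_p'}{\omega_{i(p)}}.$$

Since $\sum_{j\ge i}a_j\le\frac43a_i$, the left side of (17) is at most $\frac{64}3\sum_p\mu(p)Q_p'$. By the chain rule for entropy, $\sum_p\mu(p)H(q_p)$ is the entropy of $\mu$, which is at most $\ln m$. There are $m-1$ nodes in the sum, and their total mass at each level is at most one, so $\sum_p\mu(p)\le\min\{h,m-1\}$. Now (15) proves (17).

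**Part 4: the drift.** Let $V_t(z)$ be the cost of the particle labelled $z$ at time $t$, and $\infty$ if there is none. Write $J=J(t)$, and let $z'$ be the parent of $z$. By Lemma 1(a), the step between them has length at least $2e(z,z')$. If $e(z,z')=0$, then $c_t(z)=c_t(z')$. Otherwise, $e(z,z')\ge a_h/2$. In both cases,

$$V_t(z)\ge V_{t-1}(z')+c_t(z')+e(z,z')-\epsilon_t,\qquad\epsilon_t=\Big(2\sigma\sum_{j\le h}\sqrt{a_j}\,|G_{t,j}|-\frac{a_h}2\Big)_+.$$

By (ii) and monotonicity, $\Phi_J(V_t)\ge\Phi_J(V_{t-1}+c_t)-\epsilon_t$.

The vector $\xi=(\sigma\sqrt{a_j}\,G_{t,j})_{j\in J}$ is independent of $V_{t-1}$. Conditionally on $V_{t-1}$, apply (17) in the Gaussian interpolation formula

$$\mathbb Ef(\xi)-f(0)=\frac{\sigma^2}2\int_0^1\mathbb E\sum_ja_j\,\partial_j^2f(\sqrt u\,\xi)\,du.$$

The right side of (17) is concave and increasing in $m$, and $m\le M_{t-1}$. By Jensen's inequality and the choice of $\eta$, its expectation is at most $44K_1\ln M$. Together with (i), this yields

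$$\mathbb E\Phi_{J(t)}(V_t)\ge\mathbb E\Phi_{J(t-1)}(V_{t-1})-22\sigma^2K_1\ln M-\mathbb E\epsilon_t-\sum_{j\in J(t)\triangle J(t-1)}a_j.$$

The potential is zero at $t=1$, and at most $\hat C_T$ at time $T$. Each plateau contributes $2a_j$ to the last term, for a total of $h/4$ per round. Gaussian tails give $PR\,\mathbb E\epsilon_t\to0$ as $R\to\infty$. Hence

$$\mathbb E\hat C_T\ge-N\big(22s^2K_1\ln M+h/4+o(1)\big),$$

where $o(1)$ does not depend on $N$. Insert this and (14) in (5). Letting $N\to\infty$ and then $R\to\infty$ gives

$$\rho\,\ell\ge\frac{sh}8-22s^2K_1\ln M-\frac h4.$$

The choice $s=h/(352K_1\ln M)$ completes the proof. ∎

## D. PROOFS OF THEOREMS 1 AND 2

We first compare $K_1$ with $K$. Suppose that $h\le\ln n$ and $1<M\le n$. Since $M-1\le M\ln M$, we have $1/\eta\le x:=\min\{M,\ln n/\ln M\}$. Therefore

$$K_1\le1+\ln(1+2\log_2x)\le1+\ln3+K\le4K. \tag{18}$$

**Theorem 1.** The upper bounds follow from Proposition 1. For the lower bounds we use the sup-norm version twice, each time with the largest $h$ such that $Pb^h\le n$. Then $h\sim\ln n/\ln(bB)$ and $h\le\ln n$.

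First choose $B\ge18/\delta$, and then $b$ so large that

$$(1-9/B)\ln b-\ln2>(1-\delta)\ln(bB).$$

For large $n$, Proposition 2 applies to every $M\le n^{1-\delta}$. It shows that both $\rho(n,M)$ and $\rho_{\rm rat}(n,M)$ are at least $\kappa_1\ln n$, where $\kappa_1>0$ depends only on $\delta$.

Next take $b=2$ and $B=4$. Proposition 3 and (18) give an absolute constant $\kappa_2>0$ such that

$$\rho(n,M)\ge\frac{\kappa_2\ln^2n}{K\ln M}-\ln n.$$

Since $\ln n\le\rho(n,M)/\kappa_1$, the last term can be absorbed into the left side. ∎

**Theorem 2.** Use the line version with $b=4$ and $B=36$. The condition of Proposition 2 becomes $M\le2^{h/2}/2$. Since $\ln\sqrt2/\ln36>1/11$, it holds for all $M\le T^{1/11}$ when $T$ is large and $h$ is the largest integer with $P\le T$.

For (a), run one round and set the remaining costs to zero. Averaging over the costs,

$$\mathbb E\hat C_T\ge\frac{3h}{16\cdot36^2},\qquad\mathbb E(1+C_T^*)\le1+4\sqrt h.$$

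As $h\sim\ln T/\ln36$, some realization of the costs satisfies the stated inequality.

For (b), multiplying all distances and costs by the same constant preserves coefficients. The line version can thus be placed in $\{1,\dots,n\}$ whenever $P+1\le n$, and we take the largest such $h$. Proposition 2, with $b=4$ and $B=36$, gives $\rho\ge\kappa_3\sqrt{\ln n}$. Proposition 3, with $b=2$, $B=4$ and $\ell=2\sqrt h$, gives

$$\rho\ge\frac{\kappa_4\ln^{3/2}n}{K\ln M}-\sqrt{\ln n}$$

by (18). Here $\kappa_3,\kappa_4>0$ are absolute constants, and the last term is absorbed as before. ∎
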